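\documentclass{article}
\usepackage[height=8.5in,width=6.2in,letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corr}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\half}{\tfrac12}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cost}{cost}

\begin{document}
\title{On the complexity of matrix means:\\ first-order methods are optimal beyond two matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sra (\textit{arXiv:1507.08366}) computes the matrix square root as the S-divergence mean of two matrices, and finds that the resulting geometric first-order method loses to a Newton iteration. We prove that Newton's advantage disappears once a third matrix is added. Consider any mean of $m\ge3$ positive definite matrices defined by a generalized Karcher equation, with spectra in a fixed interval. We determine how many matrix products and inversions are needed for accuracy $\eps$, uniformly in the matrix size. There are exactly three answers: $O(1)$ for the arithmetic and harmonic means, $\Theta(\log\log\frac1\eps)$ for one family that reduces to a square root, and $\Theta(\log\frac1\eps)$ for all the others, including the Karcher, S-divergence and power means. The last lower bound permits arbitrary data-dependent scalars. It persists when roots, logarithms, exponentials and Lyapunov solves of bounded dynamic range count as single operations. A first-order method attains it. Thus, \emph{for these means, no matrix iteration of bounded cost per step converges superlinearly at a dimension-free rate}.
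\end{abstract}

\section{Introduction}
The square root $A^{1/2}$ minimizes the sum of the S-divergences to $A$ and to $I$. Sra~\cite{sra} used the geodesic convexity of this problem to derive, and give a short analysis of, a fixed-point iteration that goes back to Ando~\cite{ando}. In his experiments it beats the gradient-descent method of Jain et al.~\cite{jain}, but is itself beaten by the polar-Newton method~\cite{higham}. The gap is exponential: for accuracy $\eps$, the fixed-point iteration takes on the order of $\log\frac1\eps$ matrix operations, and Newton takes $\log\log\frac1\eps$.

The fixed-point iteration extends at once to three or more matrices. The Newton iteration does not. Newton's method on the manifold is still available, but each of its steps is a linear system in $n^2$ unknowns rather than a few $n\times n$ matrix operations. It is natural to ask whether a fast matrix iteration for such means has simply not been found yet. We show that none exists.

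The paper has two main messages.
\begin{list}{$\blacktriangleright$}{\leftmargin=1em}
\item For three or more matrices, geometric first-order methods are optimal up to a constant factor among \emph{all} algorithms built from matrix operations. This holds for every generalized Karcher mean outside one explicit one-parameter family (Theorems~\ref{thm:main} and~\ref{thm:fun}).
\item The reason is visible in rank-one updates. Such an update changes a square root by a matrix with exponentially decaying eigenvalues. It can change a mean of three matrices by a matrix with only polynomially decaying eigenvalues (Corollary~\ref{cor:update}). A product or inversion, however, can at most double the rank of a change.
\end{list}
Our bounds count matrix operations; they do not cover algorithms that work on individual entries. The hard inputs for accuracy $\eps$ have size polynomial in $1/\eps$. For formulas with fixed coefficients we also prove a bound on the order of accuracy, which holds for small matrices and is sharp in the number of matrices (Theorem~\ref{thm:order}).

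\subsection{Summary of existing methods}
\begin{enumerate}
\item \textbf{Two matrices}: Newton-like iterations compute the square root and the geometric mean with quadratic or faster convergence~\cite{higham}.
\item \textbf{First-order methods}: Linearly convergent methods for the Karcher mean include Richardson iterations~\cite{bini} and majorization-minimization~\cite{zhang}; see~\cite{ferri} for dimension-free estimates. They evaluate $m$ matrix functions in every step. For the S-divergence mean see~\cite{chebbi,ssdiv}.
\item \textbf{Second-order methods}: Jeuris et al.~\cite{jeuris} compare these with first-order methods for the Karcher mean, and find the latter preferable as the problem grows. Our results show that, in the worst case, no implementation by matrix operations can gain more than a constant factor.
\item \textbf{Changing the mean}: Bini, Meini and Poloni~\cite{bmp} obtain cubic convergence, but to a different geometric mean. Poloni~\cite{poloni} gives symmetry obstructions to assembling means from simpler ones.
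\item \textbf{Lower bounds}: The bounds of~\cite{hamilton,crisc} concern geodesically convex functions accessed through an oracle, and do not apply to a mean whose data are known. For the means studied here, the only bound on the operation count that we know is $\Omega(\log\log\frac1\eps)$, which comes from scalar rational approximation.
\end{enumerate}
Our proofs borrow from two other areas. Bernstein and Van Loan~\cite{bvl} showed that rational functions turn low-rank updates into low-rank updates, and exponential decay for the square root is proved in~\cite{shmueli}. Rank as a measure of noncommutative complexity is due to Nisan~\cite{nisan}. Raz~\cite{raz} and Shastri and Willumsgaard~\cite{sw} recently sharpened it for the exact computation of polynomials, and we adapt the counting argument of~\cite{sw} in Theorem~\ref{thm:order}.

\section{Geometric optimization}
Fix weights $w_1,\dots,w_m>0$ with sum $1$, and a probability measure $\nu$ on $[0,1]$. Put
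\[
g(x)=\int\frac{x-1}{1-t+tx}\,d\nu(t),\qquad \gamma=\int t(1-t)\,d\nu(t).
\]
These $g$ are precisely the operator monotone functions on $(0,\infty)$ with $g(1)=0$ and $g'(1)=1$. For a tuple $A=(A_1,\dots,A_m)$ of positive definite matrices, the \emph{generalized Karcher equation} is
\begin{equation}\label{eq:F}
F(X,A):=\sum_i w_iXg(X^{-1}A_i)=\sum_iw_i\int X\bigl((1-t)X+tA_i\bigr)^{-1}(A_i-X)\,d\nu(t)=0.
\end{equation}
Here $-F$ is the Riemannian gradient of a geodesically convex sum of log-determinant divergences.

\begin{theorem}[P\'alfia~{\cite[Thm.~1.1]{palfia}}]\label{thm:palfia}
Equation~\eqref{eq:F} has a unique solution $M(A)\succ0$. If $A_i\preceq A_i'$ for all $i$, then $M(A)\preceq M(A')$.
\end{theorem}

By uniqueness, $M$ commutes with congruences and direct sums, and $M(I,\dots,I)=I$. Lebesgue measure gives $g=\log$ and the Karcher mean. The functions $(x^p-1)/p$ with $0<|p|<1$ give the power means~\cite{limpalfia}. The point mass $\delta_{1/2}$ gives the S-divergence mean. All of these have $\gamma>0$.

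We now fix the model of computation. Let $\kappa>1$. An \emph{input} is a tuple of $n\times n$ Hermitian matrices with $\kappa^{-1}I\preceq A_i\preceq\kappa I$, for any $n$. A \emph{program} of length $s$ forms matrices $Z_1,\dots,Z_s$ by steps
\[
Z_j=UV\quad\text{or}\quad Z_j=U^{-1},\qquad U,V\in\Vc_{j-1}:=\operatorname{span}_{\mathbb C}\{I,A_1,\dots,A_m,Z_1,\dots,Z_{j-1}\},
\]
and outputs an element $Z$ of $\Vc_s$. Its \emph{error} is $\norm{Z-M(A)}$, in the operator norm. Linear combinations are free, and \emph{the whole program may depend on the input in any way}. Traces, determinants, exact line searches, and conjugate gradient or quasi-Newton coefficients are therefore free as well. Adjoints can be simulated by doubling the length.

Let $\cost(\eps)$ be the least $s$ such that every input admits a program of length at most $s$ and error at most $\eps$. Constants below, including the generic constant $C$, may depend on $\nu$, $w$ and $\kappa$, but never on $n$ unless we say so.

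\begin{theorem}[Trichotomy]\label{thm:main}
Let $m\ge3$ and $\kappa>1$. As $\eps\to0$:
\begin{enumerate}
\item[(i)] If $\nu=\delta_0$ or $\nu=\delta_1$, then $\cost(\eps)\le m+1$.
\item[(ii)] If $\nu=(1-p)\delta_0+p\delta_1$ with $0<p<1$, then $\cost(\eps)=\Theta(\log\log\frac1\eps)$.
\item[(iii)] In every other case, that is, if $\gamma>0$, then $\cost(\eps)=\Theta(\log\frac1\eps)$.
\end{enumerate}
In case (iii) there is $\theta>0$ such that, for each $s$, some real input of size less than $2^{s+3}$ forces every program of length $s$ to have error at least $\theta^{s+1}$. All the upper bounds are attained with coefficients that do not depend on the input.
\end{theorem}

Case (i) consists of the arithmetic and harmonic means. Case (ii) is a square root in disguise, and is treated in the appendix. For case (iii), the upper bound is proved in Section~\ref{sec:algo} and the lower bound in Section~\ref{sec:lower}.

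\subsection{The linearized equation}
We need estimates that are free of $n$. Let $c>1$ and $c^{-1}I\preceq A_i\preceq cI$. The Taylor coefficients of $g$ at $c$ are $g_0=g(c)$ and $g_j=\int(-t)^{j-1}(1-t+tc)^{-j-1}d\nu$ for $j\ge1$, so $|g_j|\le c^{1-j}$. Also $\norm{A_i-cI}\le c-c^{-1}$. Hence there are $r_0>0$ and $\zeta<1$, depending only on $c$, such that the $j$th term of
\begin{equation}\label{eq:series}
F(X,A')=\sum_{j\ge0}g_j\sum_iw_iX(X^{-1}A_i'-cI)^j
\end{equation}
has norm at most $2c\zeta^j$ for all complex matrices with $\norm{X-I}\le r_0$ and $\norm{A_i'-A_i}\le r_0$. By Cauchy's estimates, the second derivative of $F$ is bounded, in terms of $c$ alone, on the set of half this radius.

Define
\begin{gather*}
R_{it}=((1-t)I+tA_i)^{-1},\qquad Y_{it}=R_{it}(A_i-I),\qquad S=\sum_iw_i\int R_{it}\,d\nu,\\
D=S-\half I,\qquad \Phi(H)=\sum_iw_i\int t(1-t)\,Y_{it}HY_{it}\,d\nu .
\end{gather*}

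\begin{lemma}\label{lem:lin}
Suppose $M(A)=I$ and $c^{-1}I\preceq A_i\preceq cI$. The map $\Lc=-\partial_XF(I,A)$ and the derivatives in $A_i$ are given by
\begin{equation}\label{eq:lin}
\Lc(H)=DH+HD-\Phi(H),\qquad \partial_{A_i}F(I,A)[E]=w_i\int R_{it}ER_{it}\,d\nu .
\end{equation}
With $\eta=1/(4c^3)$ we have $\norm{\mathrm{id}-\eta\Lc}\le1-\eta/(2c)$, and hence $\norm{\Lc^{-1}}\le2c$. These norms are induced by the operator norm.
\end{lemma}
\begin{proof}
Drop the subscripts, and note that $R=I-tY$. The derivative of the integrand of~\eqref{eq:F} in $X$ is
\[
HY-(1-t)RHY-RH=-H+t(HY+YH)+t(1-t)YHY.
\]
Its derivative in $A_i$ is $RE-tREY=RER$. This gives~\eqref{eq:lin}.

The function $F$ is jointly homogeneous of degree one, and $F(I,A)=0$. Euler's identity therefore gives
$\Lc(I)=\sum_iw_i\int R_{it}A_iR_{it}\,d\nu\succeq c^{-1}I$. The map
\[
\mathcal T(H)=(I-\eta D)H(I-\eta D)+\eta\Phi(H)=H-\eta\Lc(H)+\eta^2DHD
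\]
is positive, so its norm equals $\norm{\mathcal T(I)}$ by the Russo--Dye theorem~\cite[Ch.~2]{bhatia}. Since $\norm D\le c$, we get $\norm{\mathcal T}\le1-\eta/c+\eta^2c^2$. Thus $\norm{\mathrm{id}-\eta\Lc}\le1-\eta/c+2\eta^2c^2=1-\eta/(2c)$.
\end{proof}

By congruence and the implicit function theorem, $M$ is real analytic.

\subsection{Algorithm for matrix means}\label{sec:algo}
The gradient step $X\gets X+\eta F(X,A)$ converges linearly near the mean. For general $g$, however, evaluating $F$ to accuracy $\eps$ takes more than a constant number of operations. We avoid this overhead by refreshing the small terms of~\eqref{eq:series} only rarely.

Take $c=\kappa^2$, $\eta=1/(4c^3)$, and an integer $b\ge1$. Let $F_0(X)$ be the sum of the terms of~\eqref{eq:series}, at $A'=A$, with $j<2b$. For $l\ge1$, let $F_l(X)$ be the sum of those with $b2^l\le j<b2^{l+1}$. The iteration is
\begin{equation}\label{eq:algo}
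\boxed{\;X_{k+1}=X_k+\eta\sum_{l\ge0:\ 2^l\le k}F_l(X_{k_l}),\qquad k_l=2^l\lfloor k/2^l\rfloor,\qquad k=1,2,\dots\;}
\end{equation}
Write $M=M(A)$ and $\norm{Z}_M=\norm{M^{-1/2}ZM^{-1/2}}$. Since $\kappa^{-1}I\preceq M\preceq\kappa I$, this norm is within a factor $\kappa$ of $\norm{Z}$.

\begin{theorem}[Convergence]\label{thm:convg}
There are $b$, $r>0$ and $\rho<1$, depending only on $\kappa$, such that $\norm{X_1-M}_M\le r$ implies $\norm{X_k-M}_M\le r\rho^{k-1}$ for all $k$. The first $k$ steps, including the computation of a suitable $X_1$, take $O_\kappa(mk)$ products and inversions.
\end{theorem}
\begin{proof}
The iteration commutes with congruences, so we may assume that $M=I$ and $c^{-1}I\preceq A_i\preceq cI$. Put $\alpha=\eta/(8c)$, $\rho=1-\alpha$ and $\Gamma(X)=X+\eta F(X,A)$. By Lemma~\ref{lem:lin} and the bound on the second derivative, there is $r\le r_0/2$ such that
\[
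\norm{\Gamma(X)-I}\le(1-2\alpha)\norm{X-I}\qquad\text{whenever }\norm{X-I}\le r.
\]
Choose $\xi>0$ with $2\sum_{l\ge1}(\xi/\rho)^{2^l}\le\alpha$. Then choose $b$ so large that $\norm{F_l(X)}\le r\xi^{2^l}$ for all $l\ge1$ and $\norm{X-I}\le2r$. By Cauchy's estimate, $F_l$ is $\xi^{2^l}$-Lipschitz on $\norm{X-I}\le r$.

Assume the claimed bound up to index $k$, and write
\[
X_{k+1}=\Gamma(X_k)+\eta\sum_{2\le2^l\le k}\bigl(F_l(X_{k_l})-F_l(X_k)\bigr)-\eta\sum_{2^l>k}F_l(X_k).
\]
Since $k_l>k-2^l$, the $l$th term of either sum has norm at most $2r\rho^{k-1}(\xi/\rho)^{2^l}$. Hence $\norm{X_{k+1}-I}\le r\rho^{k-1}(1-2\alpha+\alpha)=r\rho^k$.

A matrix polynomial of degree $N$ can be evaluated with $O(\sqrt N)$ products~\cite{ps}. The block $F_l$ is evaluated at most $k/2^l$ times. The total cost is therefore $O\bigl(mk\sum_l\sqrt{b2^l}/2^l\bigr)=O_\kappa(mk)$.

We obtain $X_1$ by continuation (compare~\cite{seguin}) along the inputs $A_i^{(j)}=I+\frac jN(A_i-I)$, $0\le j\le N$, starting from the mean $I$. Consecutive inputs are within a factor $1+\kappa^2/N$ of each other in the order $\preceq$. By Theorem~\ref{thm:palfia}, so are their means. For a large constant $N$, a matrix within $r/4$ of one mean is thus within $r$ of the next, in the respective norms. A constant number of steps of~\eqref{eq:algo} reduces $r$ to $r/4$ again.
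\end{proof}

\noindent\emph{Remark 1:} For the S-divergence mean one can simply iterate
\begin{equation}\label{eq:ando}
X\gets\Bigl[2\sum\nolimits_iw_i(X+A_i)^{-1}\Bigr]^{-1},
\end{equation}
at $m+1$ inversions per step. This map preserves $[\kappa^{-1}I,\kappa I]$. The argument of~\cite[Thm.~4]{sra} shows that it contracts the Thompson metric there by the factor $\kappa^2/(1+\kappa^2)$. So the iteration of~\cite{ando,sra}, which is exponentially slower than Newton's for two matrices, is optimal up to a constant for three.

\section{Lower bounds}\label{sec:lower}
Throughout this section, $m\ge3$ and $\gamma>0$. Eigenvalues $\lambda_j$ are listed in decreasing order.

\subsection{Rank-one updates of the mean}
\begin{theorem}\label{thm:tree}
There are $\tau_0,a\in(0,1)$ and $C$, depending only on $\nu$ and $w$, with the following property. Let $2\le k\le m-1$, $d\ge1$ and $0<\tau\le\tau_0$. Then there are a real symmetric tuple $A$ of size $1+k+\dots+k^d$ and a real unit vector $v$ such that $M(A)=I$, $\norm{A_i-I}\le C\tau\le\half$, and
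\[
H:=\frac{d}{d\delta}\Big|_{\delta=0}M(A_1+\delta vv^T,A_2,\dots,A_m)\quad\text{satisfies}\quad\lambda_{k^d}(H)\ge(a\tau^2)^d .
\]
\end{theorem}
\begin{proof}
We first derive a recursive inequality for $H$, and then choose $A$ so that the recursion explores a tree.

\emph{The inequality.} Consider any real tuple with $M(A)=I$ and $\norm{A_i-I}\le\half$. By monotonicity, $H\succeq0$. By~\eqref{eq:lin}, $\Lc(H)=w_1\int R_{1t}vv^TR_{1t}\,d\nu$. For a probability measure $\pi$ and symmetric matrices $Y_t$ with average $\bar Y$, we have
\[
\int Y_tHY_t\,d\pi-\bar YH\bar Y=\int(Y_t-\bar Y)H(Y_t-\bar Y)\,d\pi\succeq0 .
\]
The same holds with $vv^T$ in place of $H$. Put
\[
\bar R=\int R_{1t}\,d\nu,\qquad h(x)=\frac1\gamma\int t(1-t)\frac{x-1}{1-t+tx}\,d\nu .
\]
Since $S=D+\half I$, it follows that
\begin{align*}
SHS&=(D-\half I)H(D-\half I)+\Lc(H)+\Phi(H)\\
&\succeq w_1\bar Rvv^T\bar R+\gamma\sum_iw_i\,h(A_i)Hh(A_i).
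\end{align*}
Set $G=S^{1/2}HS^{1/2}$, $K_i=S^{-1/2}h(A_i)S^{-1/2}$ and $u=S^{-1/2}\bar Rv$. Then
\begin{equation}\label{eq:rec}
G\succeq w_1uu^T+\gamma\sum_iw_iK_iGK_i .
\end{equation}
Both $S$ and $\bar R$ lie between $\frac23I$ and $2I$. So $\norm u^2\ge\frac29$, and $\lambda_j(H)\ge\half\lambda_j(G)$ for every $j$.

\emph{The matrices $K_1,\dots,K_{m-1}$ can be prescribed.} Consider the map
\[
\Psi(A)=\Bigl(K_1,\dots,K_{m-1},\ \sum\nolimits_iw_ig(A_i)\Bigr)
\]
on real symmetric tuples near $(I,\dots,I)$. Since $h(1)=0$ and $h'(1)=1$, it vanishes at that point, and its derivative there is
\[
(E_1,\dots,E_m)\mapsto\Bigl(E_1,\dots,E_{m-1},\sum\nolimits_iw_iE_i\Bigr).
\]
In the norm $\max_i\norm{E_i}$, the inverse of this derivative has norm at most $2/w_m$. Moreover, $\Psi$ is holomorphic and bounded on a complex ball, with radius and bound independent of $n$. The inverse function theorem thus applies with constants independent of $n$. So, for $\tau\le\tau_0$ and any real symmetric $T_i$ with $\norm{T_i}\le2$, there is a tuple $A$ with
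\[
\norm{A_i-I}\le C\tau,\qquad K_i=\tau T_i\ \ (i<m),\qquad \sum\nolimits_iw_ig(A_i)=0 .
\]
The last equation says that $M(A)=I$.

\emph{The tree.} Take an orthonormal basis $e_\omega$ indexed by the words $\omega$ of length at most $d$ in the letters $1,\dots,k$. Let $L_ie_\omega=e_{i\omega}$ if $|\omega|<d$, and $L_ie_\omega=0$ otherwise. Put $T_i=L_i+L_i^T$ for $i\le k$, and $T_i=0$ for $k<i<m$. (These are truncations of Voiculescu's free semicircular operators~\cite{vdn}.) Choose $v$ so that $u$ is a multiple of $e_\emptyset$.

Let $w_*=\min_iw_i$, and write $T_\omega=T_{i_1}\cdots T_{i_d}$ for $\omega=i_1\cdots i_d$. Iterating~\eqref{eq:rec} $d$ times and discarding positive terms gives
\[
G\succeq\tfrac29w_1(\gamma w_*\tau^2)^d\sum_{|\omega|=d}T_\omega e_\emptyset e_\emptyset^TT_\omega^T .
\]
Let $\Pi$ be the projection onto the span of the $k^d$ words of length $d$. To reach length $d$ in $d$ steps, every step must add a letter, so $\Pi T_\omega e_\emptyset=e_\omega$. Hence $\Pi G\Pi\succeq\frac29w_1(\gamma w_*\tau^2)^d\,\Pi$. The min-max principle gives the claim with $a=\gamma w_*^2/9$.
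\end{proof}

\begin{example}
For the S-divergence mean of three matrices with equal weights, the construction is explicit. Take $Y_1=\tau T_1$, $Y_2=\tau T_2$, $Y_3=-Y_1-Y_2$ and $A_i=(2I+Y_i)(2I-Y_i)^{-1}$. Then $S=I$ and $\Lc(H)=H-\frac1{12}\sum_iY_iHY_i$. The Neumann series of $\Lc^{-1}$ contains all words in two noncommuting matrices. For a mean of two matrices, the equation $Y_1+Y_2=0$ would leave only the powers of a single matrix.
\end{example}

\begin{corr}\label{cor:update}
There is $\theta\in(0,1)$ such that for every $d\ge1$ there are real inputs $A,A'$ of size less than $2^{d+1}$ with the following properties. The matrix $A_1'-A_1$ has rank one and norm at most $1$, we have $A_i'=A_i$ for $i>1$, and
\[
\Delta:=M(A')-M(A)\quad\text{satisfies}\quad\lambda_{2^d}(\Delta)\ge4\theta^d .
\]
\end{corr}
\begin{proof}
Apply Theorem~\ref{thm:tree} with $k=2$ and a fixed $\tau$ for which $C\tau\le\half(1-\kappa^{-1})$. Let $A_1'=A_1+\delta vv^T$ with $0<\delta\le\half(1-\kappa^{-1})$. Then $A$ and $A'$ are inputs.

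Since $A_i\preceq A_i'\preceq(1+2\delta)A_i$, monotonicity gives $0\preceq\Delta\preceq2\delta I$. For $\delta$ below a constant, Taylor's formula yields
\[
0=F(I+\Delta,A')=-\Lc(\Delta-\delta H)+O(\delta^2).
\]
By Lemma~\ref{lem:lin} with $c=2$, we get $\norm{\Delta-\delta H}\le C\delta^2$. Take $\delta=\beta(a\tau^2)^d$ with a small constant $\beta>0$. Then $\lambda_{2^d}(\Delta)\ge\half\beta(a\tau^2)^{2d}$, which is at least $4\theta^d$ for a suitable $\theta$.
\end{proof}

\subsection{Products and inversions}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(iii)]
Take $A,A'$ from Corollary~\ref{cor:update} with $d=s+1$. Run any program of length $s$ on the \emph{single} input $A\oplus A'$. However its scalars were chosen, the same scalars act on both blocks. Every matrix it forms is block diagonal, say $U\oplus U'$. Write $\partial U=U'-U$. Then
\begin{equation}\label{eq:leib}
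\partial(UV)=(\partial U)V'+U\,\partial V,\qquad \partial(U^{-1})=-U^{-1}(\partial U)U'^{-1}.
\end{equation}
Let $W_j$ be the sum of the ranges of $\partial U$ over $\Vc_j$. Then $\dim W_0=1$. By~\eqref{eq:leib}, $W_j$ is contained in $W_{j-1}+UW_{j-1}$ or in $W_{j-1}+U^{-1}W_{j-1}$. Hence $\dim W_s\le2^s$.

The output $Z\oplus Z'$ therefore has $\rank\partial Z<2^d$, and so $\norm{\partial Z-\Delta}\ge\lambda_{2^d}(\Delta)\ge4\theta^d$. One of the two blocks has error at least $2\theta^d$.
\end{proof}

\noindent\emph{Remark 2:} Padding with identity blocks gives hard inputs of every larger size. Some growth of $n$ is unavoidable in this model. Indeed, $M(A)$ lies in the algebra generated by the $A_i$, and $n^2$ products yield a basis of that algebra.

\subsection{Matrix functions at unit cost}
Practical algorithms for the Karcher mean call routines for matrix functions. To cover them, an \emph{extended program} may also take steps
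\begin{equation}\label{eq:gate}
Z_j=\int(zI-U)^{-1}V(zI-W)^{-1}\,d\mu(z),\qquad U,V,W\in\Vc_{j-1},
\end{equation}
where $\mu$ is a complex measure on $\mathbb C$. By Cauchy's formula, one such step gives a Fr\'echet derivative $Df(U)[V]$, or the solution of a Sylvester equation $UX-XW=V$. It also gives $f(U)$, on taking $V=I$, $W=U$ and an antiderivative of $f$.

We say that an extended program has \emph{range} $B\ge16$ if the following hold.
\begin{enumerate}
\item[(a)] Each operand, and the output, is a linear combination whose coefficients have absolute sum at most $B$. All operands and all $Z_j$ have norm at most $B$.
\item[(b)] In each step~\eqref{eq:gate}, $\mu$ has total variation at most $B$, and its support is covered by at most $\log B$ closed discs. On the concentric discs of twice the radius, both resolvents exist and have norm at most $B$.
\end{enumerate}
For example, let $U\succ0$ have spectrum in $[1/b,b]$, with $b\ge2$. The boundary of $\{1/(2b)\le|z|\le2b,\ \operatorname{Re}z\ge0\}$ is covered by $O(\log b)$ discs, each centered at a point $z$ of the boundary and of radius $|z|/8$. So (b) holds with $B=b^{O(1)}$ for $\log U$, for $U^p$ with $|p|\le1$, for their Fr\'echet derivatives, and for Lyapunov equations. A circular contour does the same for $\exp U$ when $\norm U\le\log b$.

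\begin{theorem}\label{thm:fun}
For all $s\ge1$ and $B\ge16$ there is a real input of size at most $(\log B)^{Cs}$ on which every extended program of length $s$ and range $B$ has error at least $(\log B)^{-Cs}$. Thus accuracy $\eps$ on all inputs requires
\[
s\ \ge\ \frac{\log(1/\eps)}{C\log\log B}.
\]
\end{theorem}
\begin{proof}
We again run the program on $A\oplus A'$ from Corollary~\ref{cor:update}, with $d$ chosen below. The differences no longer have low rank, so we track low-rank expansions. Fix $x\in(0,1)$ and put $L=\log B$. Say that a matrix $E$ has \emph{type} $(\alpha,r)$ if $E=\sum_{k\ge0}E_k$ with
\[
\sum_k(3/2)^k\norm{E_k}\le\alpha,\qquad \sum_kx^k\rank E_k\le r .
\]
Types add under sums, and $PEQ$ has type $(\norm P\norm Q\alpha,r)$.

Consider a step~\eqref{eq:gate}, and write $R_U=(zI-U)^{-1}$. The resolvent identity gives
\[
\partial(R_UVR_W)=R_U\,(\partial U)\,R_{U'}V'R_{W'}+R_U\,(\partial V)\,R_{W'}+R_UVR_W\,(\partial W)\,R_{W'} .
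\]
Each of the three terms has the form $P(z)EQ(z)$, where $P$ is holomorphic on the doubled discs and $\sup\norm P\cdot\sup\norm Q\le B^4$.

Partition the support of $\mu$ among the discs. On the $l$th disc, with center $z_l$ and radius $\varrho_l$, expand $P(z)=\sum_jP_{lj}\bigl((z-z_l)/\varrho_l\bigr)^j$. Cauchy's estimate gives $\norm{P_{lj}}\le2^{-j}\sup\norm P$. Integrating,
\[
\int PEQ\,d\mu=\sum_{j\ge0}\sum_{l\le L}P_{lj}EQ_{lj},\qquad\text{where}\quad\sum_l\norm{P_{lj}}\norm{Q_{lj}}\le2^{-j}B^5 .
\]
Assign the index $j+k$ to $P_{lj}E_kQ_{lj}$. If $E$ has type $(\alpha,r)$, this shows that the integral has type $(4B^5\alpha,\ Lr/(1-x))$.

Let $(\alpha_j,r_j)$ be the sum of the types assigned to $\partial A_1,\partial Z_1,\dots,\partial Z_j$, starting from $\alpha_0=r_0=1$. The differences of the operands in step $j$ have type $(B\alpha_{j-1},r_{j-1})$. So $\partial Z_j$ has type $(12B^6\alpha_{j-1},\ 3Lr_{j-1}/(1-x))$. By~\eqref{eq:leib}, this is also true for products and inversions. Therefore the difference $\partial Z$ of the output blocks has type
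\[
\bigl(B^{7s+1},\ (4L/(1-x))^s\bigr).
\]
For an integer $K\ge1$, take $x=K/(K+s)$, so that $x^{-K}\le e^s$. Keeping only the indices $k\le K$, we find that $\partial Z$ is within $(2/3)^KB^{8s}$ of a matrix of rank at most $\bigl(4eL(1+K/s)\bigr)^s$.

Now let $d=\lceil C_1s\log L\rceil$ with $C_1\ge1$, and let $K=\lceil3(8sL+d\log\theta^{-1})\rceil$. Then $(2/3)^KB^{8s}\le\theta^d$. Also $1+K/s\le C_1C_2L$, where $C_2$ depends only on $\theta$. Since $\log L>1$, a large enough constant $C_1$ gives $(4eC_1C_2L^2)^s<2^d$. Hence $\norm{\partial Z-\Delta}\ge3\theta^d$. The error is thus at least $\theta^d\ge L^{-Cs}$, and the input has size less than $2^{d+2}\le L^{Cs}$.
\end{proof}

For a fixed range, the bound $\Omega(\log\frac1\eps)$ is unchanged. Even a range as large as $\exp\bigl((\log\frac1\eps)^{O(1)}\bigr)$ weakens it by only a factor $\log\log\frac1\eps$.

\subsection{Small matrices and many matrices}
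For fixed formulas the obstruction appears in much lower dimension, and we can find the exact dependence on $m$. A \emph{scheme} is a program with fixed coefficients whose steps are $Z_j=UV$ or $Z_j=f_j(U)$. Here $f_j$ is any function that is holomorphic near the scalar value taken by $U$ at $A=(I,\dots,I)$; inversion is a special case. A scheme has \emph{order} $q$ in dimension $n$ if its error on Hermitian $n\times n$ tuples is $O(\max_i\norm{A_i-I}^q)$ as $A\to(I,\dots,I)$. In this subsection, implied constants may depend on the scheme and on the dimension.

\begin{theorem}\label{thm:order}
A scheme that has order $q$ in some dimension $n\ge q$ has length at least $(m-1)(q-7)/16$. Length $(2m+2)q$ suffices in every dimension.
\end{theorem}
\begin{proof}
For the upper bound, iterate $X\gets X+F(X,A)$ from $X=I$. Each step takes $2m+2$ operations. It raises the order by at least one, because $\Lc=\mathrm{id}$ at $A=(I,\dots,I)$.

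For the lower bound, let $s$ be the length and assume $q\ge8$. The Taylor series of the output in $E_i=A_i-I$ is a noncommutative power series that does not depend on $n$. The same is true of $M$: since $F(I+H,I+E)=\sum_iw_iE_i-H+{}$terms of higher degree, the equation $F=0$ can be solved degree by degree.

In the difference of the two series, each homogeneous part of degree $p<q$ vanishes on Hermitian $n\times n$ matrices, and hence on all complex ones. Its coefficient at the word $i_1\cdots i_p$ is its $(1,p+1)$ entry at $E_i=\sum_{l:\,i_l=i}e_le_{l+1}^T$. So these parts are zero, and the scheme has order $q$ in every dimension.

Apply Theorem~\ref{thm:tree} with $k=m-1$ and $d=\lfloor q/2\rfloor-1$, and let $\tau\to0$. A dot will denote the derivative in $A_1$ along $vv^T$. The output satisfies $\dot Z-H=O(\tau^{q-1})=O(\tau^{2d+1})$.

Let $u_0,v_0$ be the scalar values of the operands of step $j$ at $(I,\dots,I)$. For a product, put $P_j=U-u_0I$ and $Q_j=V-v_0I$; then $\dot Z_j=\dot U(v_0I+Q_j)+(u_0I+P_j)\dot V$. For a function with Taylor coefficients $c_i$ at $u_0$, put $P_j=Q_j=U-u_0I$; then $\dot Z_j=\sum_{i,l\ge0}c_{i+l+1}P_j^i\dot UQ_j^l$. In both cases $P_j$ and $Q_j$ are $O(\tau)$. By induction,
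\[
\dot Z=\sum_{\alpha,\beta\in\mathbb N^s}c_{\alpha\beta}\,P_s^{\alpha_s}\cdots P_1^{\alpha_1}\,vv^T\,Q_1^{\beta_1}\cdots Q_s^{\beta_s},
\]
where the $c_{\alpha\beta}$ are the coefficients of a convergent power series that does not depend on $\tau$.

The terms with both $|\alpha|>d$ and $|\beta|>d$ contribute $O(\tau^{2d+2})$. The remaining terms sum to a matrix of rank at most $2\binom{s+d}{d}$. Since $\lambda_{(m-1)^d}(H)\ge(a\tau^2)^d$, we must have
\[
(m-1)^d\le2\binom{s+d}{d}\le2x^{-d}(1-x)^{-s}\qquad(0<x<1).
\]
Take $x=3/(2(m-1))\le\frac34$, for which $(1-x)^{-1}\le e^{2x}$. This gives $(3/2)^d\le2e^{3s/(m-1)}$. Hence $s\ge(m-1)(d-2)/8\ge(m-1)(q-7)/16$.
\end{proof}

By contrast, Newton's iteration for the square root reaches order $q$ with $O(\log q)$ products and inversions.

\section{Conclusions}
We classified the generalized Karcher means of three or more matrices by the number of matrix operations needed to approximate them. Newton-like speed is available exactly when the mean reduces to inversions and at most one square root. For all the other means, the linear convergence of geometric first-order methods is the best possible, up to the constant in the rate.

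Two questions remain open. Does the bound of Theorem~\ref{thm:main}(iii), with data-dependent scalars, already hold for matrices of size polylogarithmic in $1/\eps$? And how do the optimal constants depend on $\kappa$ and $m$?

\appendix
\section{Technical details}
\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put $P=\sum_iw_iA_i$ and $Q=\sum_iw_iA_i^{-1}$. Equation~\eqref{eq:F} becomes $pXQX-(2p-1)X-(1-p)P=0$. After congruence by $Q^{1/2}$, this is a quadratic equation with scalar leading coefficient. Solving it gives
\begin{equation}\label{eq:ric}
M(A)=\tfrac1{2p}\bigl(N^{1/2}+(2p-1)I\bigr)Q^{-1},\qquad N=(2p-1)^2I+4p(1-p)PQ .
\end{equation}
For $p=\half$ this is the geometric mean of the arithmetic and harmonic means, studied in~\cite{kll}.

The matrix $N$ is similar, through $Q^{1/2}$, to a positive definite matrix with spectrum in a fixed compact subinterval of $(0,\infty)$. Consider Newton's iteration $Y_{k+1}=\half(Y_k+Y_k^{-1}N)$ with $Y_0=I$. Each step squares $(Y_k-N^{1/2})(Y_k+N^{1/2})^{-1}$. Hence $\cost(\eps)=O(\log\log\frac1\eps)$.

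The lower bound is a classical potential-theoretic argument from rational approximation. Let $s=\cost(\eps)$. Take $A_1=\operatorname{diag}(x_1,\dots,x_n)$, where the $x_j$ form an equally spaced grid on $J=[1,\kappa]$, and take $A_i=I$ for $i>1$. The matrices in~\eqref{eq:ric} become scalar functions, with $P(x)=1-w_1+w_1x$ and $Q(x)=1-w_1+w_1/x$.

By induction, the elements of $\Vc_j$ are rational functions of $A_1$ with a common denominator, and all numerators and this denominator have degree at most $2^j$. Taking real parts, we obtain a real rational function $f$ of degree at most $2^{s+1}$ that is within $\eps$ of the mean on the grid. Then
\[
\phi=1-\bigl(2pQf-(2p-1)\bigr)^2/N
\]
has degree $O(2^s)$, and $|\phi|\le C\epsilon$ on the grid.

Let $J_0=\{x\in J:|\phi(x)|\le C\eps\}$. Its complement in $J$ consists of $O(2^s)$ intervals, none of which contains a grid point. So $|J_0|\ge|J|/2$ once $n$ is large. On the other hand, $N(x)\to-\infty$ as $x\uparrow0$. Hence $N<0$ on a fixed compact interval $J_1\subset(-\infty,0)$, and $\phi\ge1$ there apart from poles.

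For $z\in\mathbb C$, the averages of $\log|x-z|$ over $J_0$ and over $J_1$ differ by at most a constant. For bounded $z$ this follows from the local integrability of the logarithm, and for large $z$ both averages equal $\log|z|+O(1)$. Summing over the zeros and poles of $\phi$, we find that the averages of $\log|\phi|$ over $J_0$ and $J_1$ differ by $O(2^s)$. The first is at most $\log(C\eps)$, and the second is nonnegative. Therefore $\log\frac1\eps=O(2^s)$, as required.
\end{proof}

\end{document}
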